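# Robust unique solvability of two-stage stochastic linear variational inequality problems with private information

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-stage stochastic linear variational inequality problems in which a box-constrained first stage decision is divided among players with private information. The second stage is a linear complementarity problem with a P-matrix, and the coefficient matrices lie in a compact set. We characterize when the solution is unique for all distributions, right-hand sides and information structures, and remains so under small random perturbations of the first stage matrix. This happens if and only if the Schur complements satisfy a monotonicity inequality that is separable over the players and homogeneous of some degree $p\ge1$. For players with scalar decisions, the inequality is strong monotonicity in a weighted $\ell_p$ norm, and it forces linear convergence of the projection method. Let $p_*$ be the infimum of the admissible exponents. When $p_*>1$ and the right-hand sides are bounded, $1/p_*$ is the supremum of the Hölder exponents in total variation that survive these perturbations. A family of games shows that the admissible exponents can be confined to any neighbourhood of any $p\in(1,\infty)$.

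**Keywords** two-stage stochastic variational inequality · information structure · uniqueness · quantitative stability · non-cooperative game

## 1 Introduction

Let $x=(x^1,\dots,x^r)\in\mathbb R^n$ be a first stage decision whose block $x^i\in\mathbb R^{n_i}$ belongs to player $i$. We are concerned with the problem

$$
\begin{cases}
0\in \mathbb E[(Ax+By+q_1)^i\mid\mathcal F_i]+\mathcal N_{[l^i,u^i]}(x^i),\quad i=1,\dots,r,\\
0\le y\perp My+Nx+q_2\ge0,
\end{cases}\qquad\text{a.s.}\tag{1}
$$

Here $l<u$ are fixed vectors and $\mathcal N$ denotes the normal cone. The data $\xi=(A,B,M,N,q_1,q_2)$ are random on $(\Omega,\mathcal F,P)$, and the $\sigma$-field $\mathcal F_i\subseteq\mathcal F$ is the information of player $i$. The block $x^i$ must be $\mathcal F_i$-measurable, while $y\in\mathbb R^m$ is chosen under full information. We call $(\mathcal F_1,\dots,\mathcal F_r)$ the *information structure*. Trivial $\sigma$-fields give the problem of Jiang, Chen and Chen [15], nested ones give multi-stage problems [18], and general ones give two-stage Bayesian games.

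Two-stage stochastic variational inequalities were introduced by Chen, Pong and Wets [5]. Their uniqueness theory and algorithms rest largely on monotonicity [4,6,7,17]; solvability under pseudomonotonicity is treated in [9]. Jiang, Chen and Chen [15] obtained existence and stability with a P-matrix in the second stage and no monotonicity. Their stability bounds involve an unspecified growth function, and for uniqueness and computation they return to strong monotonicity. This raises the question of how much monotonicity uniqueness really requires.

For games, the classical sufficient conditions are Rosen's weighted monotonicity [19] and diagonal dominance. Ui [22] showed that the former gives uniqueness under every information structure. Bergemann and Morris [3] found exact thresholds in a symmetric model with linear best responses. For a single matrix, weighted monotonicity has a dual description due to Barker, Berman and Plemmons [2]. In robust control, diagonal scaling conditions are known to be necessary for stability in a norm fixed in advance [21]. We know of no earlier necessary and sufficient condition for (1), where no norm is prescribed.

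If $M$ is a P-matrix, the second stage has a unique solution $y^*(x,\xi)$, and the first stage is governed by

$$F(x,\xi)=Ax+By^*(x,\xi)+q_1 .$$

This map is piecewise affine in $x$. Its slopes are Schur complements of the coefficient matrix, and all our conditions are stated in terms of them.

We obtain the following results for compact sets of coefficient matrices. First, Theorem 1 characterizes uniqueness under all distributions, right-hand sides and information structures, robustly to small random perturbations of $A$. If each player has one variable, the criterion is that for some $p\in[1,\infty)$, some weights $w_k>0$ and some $\mu>0$, all Schur complements $S$ satisfy

$$\sum_{k=1}^n w_k|d_k|^{p-1}\operatorname{sgn}(d_k)(Sd)_k\ge\mu\|d\|^p\qquad(d\in\mathbb R^n).\tag{2}$$

The case $p=1$ is column diagonal dominance, $p=2$ is Rosen's condition, and the limit $p=\infty$ is row diagonal dominance. Thus this one scale accounts for all robust uniqueness. Next, Theorem 2 shows that for scalar players such uniqueness forces the projection method to be a contraction. For irreducible problems it also gives a necessary condition with no perturbation at all. Moreover, Theorem 3 shows that the admissible exponents determine the sharp order of stability in total variation. Finally, an explicit game shows that no interval of exponents can be omitted from the criterion.

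The main work is necessity. If the criterion fails, each exponent has its own counterexample. We combine dilations of these counterexamples into one finite information structure with two solutions, by means of Pólya's theorem on positive polynomials. Related local-to-global arguments for positive polynomials appear in [11], and $\ell_p$ norms arise in a comparable way in catalytic majorization [1]. The resulting information structures resemble the contagion constructions of [16,20].

Superscripts denote blocks and subscripts denote coordinates. We identify $\mathbb R^{n_i}$ with a coordinate subspace of $\mathbb R^n$. The symbol $\|\cdot\|$ is the Euclidean or induced matrix norm, $d^\pm$ are the positive and negative parts of $d$, and $\operatorname{sgn}0=0$. Vector inequalities are componentwise. The letters $c,C$ denote positive constants that may change from line to line.

Section 2 proves the characterization, and section 3 treats quantitative stability. Section 4 analyses a multi-player game. Section 5 closes with some remarks.

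## 2 Unique solvability

### 2.1 Prerequisites

The following assumption is in force throughout.

**Assumption 1** *$\mathcal D$ is a nonempty compact set of quadruples $(A,B,M,N)$ in which $M$ is a P-matrix, that is, all its principal minors are positive.*

An *instance of $\mathcal D$* is a problem (1) whose coefficient matrices take values in $\mathcal D$. The probability space, the information structure and the integrable vectors $q_1,q_2$ are arbitrary. The instance is *finite* if $\Omega$ is finite. Solutions that agree almost surely are identified. Put

$$\mathcal S=\{A-B_{\cdot J}M_{JJ}^{-1}N_{J\cdot}:\ (A,B,M,N)\in\mathcal D,\ J\subseteq\{1,\dots,m\}\},$$

where $J=\emptyset$ gives $A$. This set is compact, and we fix $L\ge1$ with $\|S\|\le L$ on $\mathcal S$. The perturbed data and their Schur complements are

$$\mathcal D_\varepsilon=\{(A+E,B,M,N):(A,B,M,N)\in\mathcal D,\ \|E\|\le\varepsilon\},\qquad \mathcal S_\varepsilon=\mathcal S+\{E:\|E\|\le\varepsilon\}.$$

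**Lemma 1**

*(i) For all $x,x'$ and $\xi$ there is $S\in\operatorname{conv}\mathcal S$ with $F(x,\xi)-F(x',\xi)=S(x-x')$. On $[l,u]$ we have $\|F(x,\xi)\|\le C(1+\|q_1\|+\|q_2\|)$.*

*(ii) Given $S\in\mathcal S$, $\bar x\in[l,u]$ and $g\in\mathbb R^n$, there is $\xi$ with matrices in $\mathcal D$ and $\|q_1\|+\|q_2\|\le C(1+\|g\|)$ such that $F(x,\xi)=g+S(x-\bar x)$ on $[l,u]$.*

*Proof* The map $y^*(\cdot,\xi)$ is continuous [8]. On each of finitely many polyhedra it is given by $y_J=-M_{JJ}^{-1}(Nx+q_2)_J$ and $y_{J^c}=0$. Integration along the segment from $x'$ to $x$, together with compactness, gives (i).

For (ii), take matrices and an index set $J$ that produce $S$. Let $q_2=R(\mathbf 1_{J^c}-M\mathbf 1_J)$, where $\mathbf 1_J$ is the indicator vector of $J$. For $R$ large, depending only on $\mathcal D$ and the box, the formula above solves the second stage on the whole box. Now choose $q_1$ so that $F(\bar x,\xi)=g$. □

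**Definition 1** Let $1\le p<\infty$. We call $\mathcal D$ *strongly $p$-monotone* if there are $\mu>0$ and a map $\varphi(d)=(\varphi^1(d^1),\dots,\varphi^r(d^r))$ such that:

(a) each $\varphi^i:\mathbb R^{n_i}\to\mathbb R^{n_i}$ vanishes at $0$, is continuous away from $0$, and is positively homogeneous of degree $p-1$;

(b) each coordinate $\varphi_k(d)$ is a nonnegative multiple of $d_k$;

(c) $\langle\varphi(d),Sd\rangle\ge\mu\|d\|^p$ for all $d\in\mathbb R^n$ and $S\in\mathcal S$.

*Remark 1* We may take $\varphi$ odd, by passing to $(\varphi(d)-\varphi(-d))/2$. For scalar players Definition 1 is therefore exactly (2). If the full coefficient matrices are positive definite, as in [7] and [15, Assumption 2], the definition holds with $p=2$ and $\varphi(d)=d$.

The next notion describes the possible difference of two solutions.

**Definition 2** A *witness* for a set $\mathcal T$ of matrices is a random pair $(d,S)$, with finitely many values in $(\mathbb R^n\setminus\{0\})\times\mathcal T$, such that

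$$d_k\,\mathbb E[(Sd)_k\mid d^i]\le0\quad\text{for every player } i\text{ and every coordinate }k\text{ of that player}.\tag{3}$$

**Lemma 2** *If $\mathcal S$ has a witness, then some finite instance of $\mathcal D$ has two solutions.*

*Proof* Scale $d$ so that $|d_k|\le u_k-l_k$ for all $k$. Let $\Omega$ be the set of values of $(d,S)$, and let $\mathcal F_i=\sigma(d^i)$. Define

$$x=l+d^+,\qquad x'=l+d^-,\qquad g^i=\mathbb E[(Sd)^i\mid d^i].$$

By Lemma 1(ii), we can choose the data in each state so that $F(z,\xi)=g^-+S(z-x')$ on the box. The conditional expectations in (1) then equal $g^-$ at $x'$ and $g^+$ at $x$. Condition (3) says that $d_k^+g_k^+=d_k^-g_k^-=0$. Hence $x$ and $x'$ both solve (1), and $x-x'=d\neq0$. □

We shall use the two-variable case of Pólya's theorem in the following forms.

**Proposition 1** ([13, Theorem 56]) *Let $g$ be a real polynomial in one variable.*

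*(i) If $g>0$ on $[0,\infty)$, then $(1+z)^Hg(z)$ has nonnegative coefficients for all large $H$.*

*(ii) If $g>0$ on $[0,1]$, then for all large $H$ it is a nonnegative combination of the polynomials $z^j(1-z)^{H-j}$, $0\le j\le H$. In particular, $(1-z)^{-H}g(z)$ has nonnegative Taylor coefficients.*

### 2.2 Existence and uniqueness of solutions

**Proposition 2** *Let $\mathcal D$ be strongly $p$-monotone. For all small $\varepsilon>0$, the set $\mathcal D_\varepsilon$ is strongly $p$-monotone and each of its instances has exactly one solution.*

*Proof* Taking $d$ supported in one block in (c) shows that $\varphi^i$ has no zero on the unit sphere. By (a) and (b),

$$\|\varphi(d)\|\le C\|d\|^{p-1},\qquad\langle\varphi(d),d\rangle\ge c\|d\|^p\qquad(d\ne0).\tag{4}$$

The first bound shows that (c) persists on $\mathcal S_\varepsilon$ with $\mu-C\varepsilon$ in place of $\mu$. It therefore suffices to treat instances of $\mathcal D$.

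Call a random vector *adapted* if its $i$th block is $\mathcal F_i$-measurable for each $i$. The adapted vectors with values in $[l,u]$ form a complete metric space $X$ under the $L^p$ distance. Define $\Psi(x)^i=\mathbb E[F(x,\xi)^i\mid\mathcal F_i]$. By Lemma 1,

$$\|\Psi(x)-\Psi(x')\|_{L^p}\le rL\|x-x'\|_{L^p}.$$

For $t\in[0,1]$ and an adapted integrable $h$, consider the problem of finding $x\in X$ with

$$0\in(1-t)x+t\Psi(x)+h+\mathcal N_{[l,u]}(x).\tag{5}$$

Let $x,x'$ solve (5) for $h,h'$, and put $d=x-x'$. The normal cone is monotone in each coordinate separately. Moreover, $\varphi(d)$ is bounded, adapted and satisfies (b). Therefore

$$(1-t)\,\mathbb E\langle\varphi(d),d\rangle+t\,\mathbb E\langle\varphi(d),F(x,\xi)-F(x',\xi)\rangle\le\mathbb E\langle\varphi(d),h'-h\rangle .$$

Lemma 1(i), property (c), the bounds (4) and Hölder's inequality give

$$\|x-x'\|_{L^p}\le C_0\|h-h'\|_{L^p},\tag{6}$$

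with $C_0$ independent of $t$. This proves uniqueness.

For existence we use the method of continuity. At $t=0$, the projection of $-h$ onto the box solves (5). Suppose that (5) is solvable at $t$ for every $h$, and denote the solution by $T_t(h)$. If $sC_0(1+rL)<1$, then (6) shows that

$$x\mapsto T_t\big(h+s(\Psi(x)-x)\big)$$

is a contraction of $X$. Its fixed point solves (5) at $t+s$. Finitely many such steps reach $t=1$. □

### 2.3 Existence of witnesses

In this subsection $\mathcal T$ is any nonempty compact set of $n\times n$ matrices. For each player fix a nonempty finite set $V_i\subset\mathbb R^{n_i}$ of pairwise nonparallel unit vectors, and let $V=\bigcup_iV_i$. Let $G$ be the set of $d\in\mathbb R^n$ such that each $d^i$ is a real multiple of a vector in $V_i$.

A *measure* will mean a finitely supported nonnegative measure $\nu$ on $(G\setminus\{0\})\times\mathcal T$. For $v\in V_i$, $k\in\operatorname{supp}v$, $t>0$ and $\alpha\in\mathbb R$, define

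$$a^\nu_{vk}(t)=-\int_{\{d^i=\pm tv\}}\operatorname{sgn}(d_k)(Sd)_k\,d\nu,\qquad f^\nu_{vk}(\alpha)=\sum_{t>0}a^\nu_{vk}(t)\,t^\alpha .$$

We write $f^\nu(\alpha)$ for the vector of all $f^\nu_{vk}(\alpha)$. Two observations explain this definition.

First, symmetrize a nonzero $\nu$ under $d\mapsto-d$ and normalize it to a probability. Then (3) holds on the event $\{d^i=\pm tv\}$ exactly when $a^\nu_{vk}(t)\ge0$ for all $k\in\operatorname{supp}v$. So a nonzero measure with nonnegative coefficients yields a witness.

Second, for $s>0$ let $\nu^{(s)}$ be $s^{-1}$ times the image of $\nu$ under $d\mapsto sd$. Then

$$f^{\nu^{(s)}}(\alpha)=s^\alpha f^\nu(\alpha).\tag{7}$$

Thus the functions $f^\nu$ form a convex cone that is closed under multiplication by $s^\alpha$.

The *levels* of $\nu$ on $v\in V_i$ are the numbers $t>0$ with $\nu\{d^i=\pm tv\}>0$. We say that $\nu$ is *positive at the top on $v$* if it has a level on $v$ and, at the largest one, $a^\nu_{vk}(t)>0$ for all $k\in\operatorname{supp}v$. *Positive at the bottom* refers in the same way to the smallest level. If no $v$ is named, the property is required on every $v\in V$.

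Draw an arc $v\to v'$ if $v$ and $v'$ belong to different players and some finitely valued random pair $(e,S)\in\{\pm v'\}\times\mathcal T$ satisfies

$$\operatorname{sgn}(v_k)\,\mathbb E(Se)_k<0\qquad(k\in\operatorname{supp}v).\tag{8}$$

For such an arc and $t>0$, let $\nu_{vv'}(t)$ be the law of $(e+tv,S)$. Its only levels are $t$ on $v$ and $1$ on $v'$. As $t\downarrow0$, its coefficients on $v$ have positive limits and those on $v'$ stay bounded.

We shall see that the following conditions are the only obstacles to a witness.

**($\mathrm C_\alpha$), for $0\le\alpha<\infty$.** There are nonzero vectors $w_v\ge0$, $v\in V$, indexed by $\operatorname{supp}v$, such that $\langle\psi(d),Sd\rangle\ge0$ on $G\times\mathcal T$. Here

$$\psi_k(d)=w_{vk}\|d^i\|^\alpha\operatorname{sgn}(d_k)\tag{9}$$

if $d^i$ is a nonzero multiple of $v\in V_i$ and $k\in\operatorname{supp}v$. All other coordinates of $\psi(d)$ are zero.

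**($\mathrm C_\infty$).** There are numbers $\rho_v>0$ and probability vectors $\lambda_v$ on $\operatorname{supp}v$ with the following property. Write $|tv|_\rho=|t|/\rho_v$. If $(d,S)\in G\times\mathcal T$, the block $d^i$ is a nonzero multiple of $v$, and $|d^i|_\rho=\max_j|d^j|_\rho$, then

$$\sum_k\lambda_{vk}\operatorname{sgn}(d_k)(Sd)_k\ge0.\tag{10}$$

**Lemma 3** *Let $r\ge2$ and let the graph on $V$ be strongly connected.*

*(i) Some measure is positive at the bottom. For each $\alpha<0$, some measure has $f^\nu(\alpha)>0$.*

*(ii) If $0\le\alpha<\infty$ and ($\mathrm C_\alpha$) fails, some measure has $f^\nu(\alpha)>0$.*

*(iii) If ($\mathrm C_\infty$) fails, some measure is positive at the top.*

*Proof* (i) Choose an arc $v\to v'$ out of each $v$, and sum the measures $\nu_{vv'}(t)$. For small $t$ the sum is positive at the bottom. For fixed $\alpha<0$, every component of its transform is at least $ct^\alpha-C$, which is positive for small $t$.

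(ii) Suppose that the convex cone $\{f^\nu(\alpha)\}$ misses the open positive orthant. By separation there is a nonzero $w\ge0$ with $\langle w,f^\nu(\alpha)\rangle\le0$ for all $\nu$. Applied to point masses, this is the inequality in ($\mathrm C_\alpha$).

If some $w_{v'}$ vanished, strong connectivity would give an arc $v\to v'$ with $w_v\ne0$ and $w_{v'}=0$. The measure $\nu_{vv'}(t)$ would then have $\langle w,f^\nu(\alpha)\rangle>0$ for small $t$. Hence all $w_v$ are nonzero and ($\mathrm C_\alpha$) holds, contrary to the hypothesis.

(iii) Let $\rho$ lie in the unit simplex of $\mathbb R^V$. For $v\in V_i$, let $Z_v(\rho)$ consist of the pairs $(d,S)\in G\times\mathcal T$ such that $d^i=\rho_vv$ and every other block has the form $tv'$ with $|t|\le\rho_{v'}$. Define

$$m_v(\rho)=\max_\lambda\ \min_{(d,S)\in Z_v(\rho)}\ \sum_k\lambda_k\operatorname{sgn}(v_k)(Sd)_k,$$

where $\lambda$ ranges over the probability vectors on $\operatorname{supp}v$. These functions are continuous. The variational inequality that they define on the simplex therefore has a solution $\rho$ [12, Corollary 2.2.5]. With $m_*=\min_vm_v(\rho)$, this means that $m_v(\rho)=m_*$ whenever $\rho_v>0$.

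Suppose that $m_*\ge0$. If $\rho$ had a zero entry, there would be an arc $v\to v'$ with $\rho_v=0<\rho_{v'}$. Taking $d=\rho_{v'}e$ in (8) would give $m_v(\rho)<0$. So $\rho>0$, and the maximizing vectors $\lambda$ give ($\mathrm C_\infty$) by homogeneity and symmetry. Hence $m_*<0$.

For each $v$ with $\rho_v>0$, the minimax theorem and Carathéodory's theorem now give a finitely supported probability on $Z_v(\rho)$ under which

$$\operatorname{sgn}(v_k)\,\mathbb E(Sd)_k<0\qquad(k\in\operatorname{supp}v).$$

Replace the block $\rho_vv$ by $(1+\eta)\rho_vv$, with $\eta>0$ small enough to preserve these inequalities. Add the resulting measures. The sum is positive at the top on every $v$ with $\rho_v>0$, because the other summands have levels at most $\rho_v$ there. It has no level on the remaining vectors.

As long as some vector has no level, choose an arc $v\to v'$ from a vector without a level to a vector with one. Add $\nu_{vv'}(t)^{(s)}$, with $t$ small and $s$ below the top level on $v'$. This creates positivity at the top on $v$ and preserves it elsewhere. After finitely many steps the measure is positive at the top. □

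The next lemma replaces the separate measures for different exponents by a single one.

**Lemma 4** *Let $\alpha_0\in[0,\infty]$. Suppose that for each real $\alpha\le\alpha_0$ some measure has $f^\nu(\alpha)>0$. Suppose also that some measure $\nu_-$ is positive at the bottom and, if $\alpha_0=\infty$, that some measure $\nu_+$ is positive at the top. Then there are $\theta>1$ and a measure $\nu$, all of whose levels are integer powers of $\theta$, such that $f^\nu(\alpha)>0$ for every real $\alpha\le\alpha_0$.*

*Proof* We first treat $\alpha_0=\infty$. Choose $b>0$ with $f^{\nu_-}>0$ on $(-\infty,-b]$ and $f^{\nu_+}>0$ on $[b,\infty)$. Put $I=[-b-2,b+2]$.

By compactness and a partition of unity, there are finitely many measures $\nu_j$ and continuous functions $\pi_j\ge0$ with $\sum_j\pi_jf^{\nu_j}>0$ on $I$. Regard each $\pi_j$ as a function of $e^\alpha/(1+e^\alpha)$, and extend it to a continuous nonnegative function on $[0,1]$. Approximate these functions by their Bernstein polynomials of a common large degree $H$, and multiply by $(1+e^\alpha)^H$. Each $\pi_j$ is thereby replaced by a nonnegative combination of $1,e^\alpha,\dots,e^{H\alpha}$. By (7), we obtain a measure $\nu_0$ with $f^{\nu_0}>0$ on $I$.

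Again by (7), for each $K>0$ there is a measure $\nu$ with

$$f^\nu(\alpha)=f^{\nu_0}(\alpha)+e^{-K(\alpha+b+1)}f^{\nu_-}(\alpha)+e^{K(\alpha-b-1)}f^{\nu_+}(\alpha).\tag{11}$$

On $I$, the second term is positive for $\alpha\le-b$ and is $O(e^{-K})$ elsewhere. The third term behaves symmetrically. So $f^\nu>0$ on $I$ for large $K$.

For $\alpha\le-b-2$, the factor in the second term is at least $e^{K|\alpha|/(b+2)}$, and the components of $f^{\nu_-}$ are at least $e^{-C|\alpha|}$. The other two terms are at most $e^{C|\alpha|}$ in absolute value. Here $C$ does not depend on $K$, so the second term dominates for large $K$. In the same way the third term dominates for $\alpha\ge b+2$. Thus $f^\nu>0$ on $\mathbb R$.

In (11), the measures $\nu_-$ and $\nu_+$ are dilated by $e^{-K}$ and $e^K$. For large $K$, the measure $\nu$ is therefore also positive at the bottom and at the top. Fix such a $K$.

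Finally, rescale every nonzero block of every atom, replacing its norm $t$ by $\theta^{\lfloor\log_\theta t\rfloor}$. As $\theta\downarrow1$, distinct levels remain distinct, and the levels and coefficients converge to those of $\nu$. The extreme terms of each component therefore dominate outside a fixed compact interval, uniformly for $\theta$ near $1$. On that interval, positivity persists by uniform convergence.

If $\alpha_0<\infty$, the same proof applies with $I=[-b-2,\alpha_0]$ and with $\nu_+$ omitted. □

**Proposition 3** *Let $r\ge2$ and let the graph on $V$ be strongly connected. If $\mathcal T$ has no witness, then ($\mathrm C_\alpha$) holds for some $\alpha\in[0,\infty]$.*

*Proof* Suppose that all these conditions fail. Lemmas 3 and 4 give $\theta$ and $\nu$ such that every $f^\nu_{vk}$ is a Laurent polynomial in $z=\theta^\alpha$ that is positive on $(0,\infty)$. After division by its lowest power of $z$, it is a polynomial positive on $[0,\infty)$.

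By Proposition 1(i), all the products $(1+z)^Hf^\nu_{vk}$ have nonnegative coefficients for some common $H$. By (7), these are the coefficients of the measure $\sum_{j=0}^H\binom Hj\nu^{(\theta^j)}$. This measure yields a witness, a contradiction. □

### 2.4 Characterization of unique solvability

Fix $\varepsilon>0$ and put $\varepsilon_1=\varepsilon/(4n)$. For a unit vector $v\in\mathbb R^{n_i}$, let $O_v$ be the set of unit vectors $v'\in\mathbb R^{n_i}$ such that

$$\|v'-v\|<\varepsilon_1/(2L)\quad\text{and}\quad v_kv_k'>0\ \text{ for all }k\in\operatorname{supp}v .$$

This is an open neighbourhood of $v$ in the sphere. Choose $V_i$ so that the sets $O_v$ and $O_{-v}$, $v\in V_i$, cover the sphere.

**Lemma 5** *For these sets $V_i$ and $\mathcal T=\mathcal S_\varepsilon$, the following hold.*

*(i) If $r\ge2$, the graph on $V$ is strongly connected.*

*(ii) If ($\mathrm C_\alpha$) holds with $\alpha<\infty$, then $\mathcal D$ is strongly $(\alpha+1)$-monotone.*

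*(iii) If ($\mathrm C_\infty$) holds, then $\mathcal D$ is strongly $p$-monotone for some $p<\infty$.*

*Proof* (i) Let $v,v'$ belong to different players, and let $S\in\mathcal S$. Put $\sigma=\operatorname{sgn}(v)/\|\operatorname{sgn}(v)\|$ and $E=-\varepsilon\sigma v'^{\,T}$. Give probability $1/2$ to each of $(v',S+E)$ and $(-v',S-E)$. The expected vector in (8) is $-\varepsilon\sigma$, so $v\to v'$.

(ii) Minimizing over the perturbation $E$ in ($\mathrm C_\alpha$) gives

$$\langle\psi(d),Sd\rangle\ge\varepsilon_1\|\psi(d)\|\,\|d\|\qquad(d\in G,\ S\in\mathcal S).\tag{12}$$

Since no $w_v$ vanishes, $\|\psi(d)\|\ge c\|d\|^\alpha$ on $G\setminus\{0\}$.

On each sphere take a continuous partition of unity $(\pi_v)_{v\in\pm V_i}$ subordinate to the cover. Given $d\in\mathbb R^n$, define a random $\tilde d\in G$ by replacing each nonzero $d^i$ with $\|d^i\|v$, with probability $\pi_v(d^i/\|d^i\|)$. Then $\varphi(d)=\mathbb E\psi(\tilde d)$ is separable over the players and has properties (a) and (b) with $p=\alpha+1$.

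We have $\|\tilde d\|=\|d\|$ and $\|\tilde d-d\|\le\varepsilon_1\|d\|/(2L)$. Hence (12) gives

$$\langle\varphi(d),Sd\rangle\ge\tfrac12\varepsilon_1\|d\|\,\mathbb E\|\psi(\tilde d)\|\ge c\|d\|^{\alpha+1},$$

which is (c).

(iii) Let $S\in\mathcal S$ and $d\in G$, normalized so that $\max_j|d^j|_\rho=1$. For a nonzero block $d^i$, denote the sum in (10) by $\Lambda_i$. Note that $n^{-1/2}\le\|\lambda_v\|\le1$, so $|\Lambda_i|\le L\|d\|$.

If $|d^i|_\rho=1$, minimizing over $E$ gives $\Lambda_i\ge\varepsilon\|d\|/\sqrt n$. If only $|d^i|_\rho\ge1-\eta$, multiplying the other blocks by $1-\eta$ makes block $i$ maximal. Thus, for a small fixed $\eta>0$, every such block satisfies

$$\Lambda_i\ge\Big(\frac{\varepsilon(1-\eta)}{\sqrt n}-L\eta\Big)\|d\|\ge\frac{\varepsilon\|d\|}{2\sqrt n}.$$

Define $\psi$ by (9) with $w_v=\rho_v^{-\alpha}\lambda_v$. Then $\|\psi(d)\|\le\sqrt n$, and

$$\langle\psi(d),Sd\rangle=\sum_{i:\,d^i\ne0}|d^i|_\rho^\alpha\Lambda_i\ge\Big(\frac{\varepsilon}{2\sqrt n}-rL(1-\eta)^\alpha\Big)\|d\|.$$

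For large $\alpha$ this gives (12), and the proof of (ii) applies. □

We can now prove the main result.

**Theorem 1** *Under Assumption 1, for any division of the first stage variables among players, the following are equivalent.*

*(i) For some $\varepsilon>0$, every instance of $\mathcal D_\varepsilon$ has exactly one solution.*

*(ii) For some $\varepsilon>0$, every finite instance of $\mathcal D_\varepsilon$ has at most one solution.*

*(iii) $\mathcal D$ is strongly $p$-monotone for some $p\in[1,\infty)$.*

*Proof* Proposition 2 shows that (iii) implies (i), and (i) clearly implies (ii).

Assume (ii). By Lemma 2 applied to $\mathcal D_\varepsilon$, the set $\mathcal S_\varepsilon$ has no witness. If $r\ge2$, Proposition 3 and Lemma 5 give (iii).

Let $r=1$. For each $v\in V$, consider the convex hull of the vectors $(-\operatorname{sgn}(v_k)(Sv)_k)_{k\in\operatorname{supp}v}$, $S\in\mathcal S_\varepsilon$. It misses the open positive orthant, since otherwise there is a witness with $d=v$. Separation gives a nonzero $w_v\ge0$ with

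$$\sum_kw_{vk}\operatorname{sgn}(v_k)(Sv)_k\ge0\qquad(S\in\mathcal S_\varepsilon).$$

So ($\mathrm C_\alpha$) holds for every finite $\alpha\ge0$, and Lemma 5(ii) gives (iii) for every $p$. □

When all first stage variables share the same information, as in [15], the exponent and the perturbation both disappear.

**Corollary 1** *Let $r=1$. Every instance of $\mathcal D$ has exactly one solution if and only if every matrix in $\operatorname{conv}\mathcal S$ is a P-matrix. In that case $\mathcal D$ is strongly $p$-monotone for all $p\ge1$. Otherwise uniqueness already fails with trivial first stage information.*

*Proof* A matrix $S$ fails to be a P-matrix exactly when $d_k(Sd)_k\le0$ for all $k$ and some $d\ne0$ [8]. Such a matrix in $\operatorname{conv}\mathcal S$ gives a witness with constant $d$, and Lemma 2 applies.

If there is no such matrix, compactness shows that $\operatorname{conv}\mathcal S_\varepsilon$ consists of P-matrices for small $\varepsilon$. Since $\mathbb E[S\mid d]$ lies in this set, $\mathcal S_\varepsilon$ has no witness. The last part of the preceding proof and Proposition 2 complete the argument. □

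At the other extreme, every coordinate has its own information. Write $\|d\|_{p,w}^p=\sum_kw_k|d_k|^p$. Call $\mathcal S$ *irreducible* if the graph with an arc $k\to j$ whenever $k\ne j$ and $S_{kj}\neq0$ for some $S\in\mathcal S$ is strongly connected.

**Theorem 2** *Let Assumption 1 hold and let every player have one variable.*

*(i) The conditions of Theorem 1 hold if and only if there are $p\in[1,\infty)$, $w>0$ and $\tau>0$ with*

$$\gamma:=\max_{S\in\mathcal S}\|I-\tau S\|_{p,w}<1.\tag{13}$$

*In that case, in every instance of $\mathcal D$, the projection method*

$$x_k\leftarrow\operatorname{mid}\{l_k,\,u_k,\,x_k-\tau\,\mathbb E[F_k(x,\xi)\mid\mathcal F_k]\},\qquad k=1,\dots,n,$$

*with simultaneous updates, is a $\gamma$-contraction in the norm $(\mathbb E\|\cdot\|_{p,w}^p)^{1/p}$.*

*(ii) Let $n\ge2$ and let $\mathcal S$ be irreducible. Suppose that every finite instance of $\mathcal D$ itself has at most one solution. Then either (2) holds on $\mathcal S$ with $\mu=0$ for some $p\in[1,\infty)$ and $w>0$, or there is $\rho>0$ with*

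$$S_{kk}\rho_k\ge\sum_{j\ne k}|S_{kj}|\rho_j\qquad(S\in\mathcal S,\ k=1,\dots,n).$$

*(iii) If $n\ge2$ and $\mathcal S$ is irreducible, the random perturbations in Theorem 1 may be replaced by the single deterministic perturbation $A\mapsto A-\varepsilon I$.*

*Proof* (i) Let $\varphi_k(d)=w_k|d_k|^{p-1}\operatorname{sgn}(d_k)$. If (2) holds with $p>1$, then

$$\|d-\tau Sd\|_{p,w}^p=1-p\tau\langle\varphi(d),Sd\rangle+o(\tau)$$

uniformly for $\|d\|_{p,w}=1$ and $S\in\mathcal S$. This gives (13) for small $\tau$.

If $p=1$, take $d_j=1$ and $d_k=-t\operatorname{sgn}(S_{kj})$ for $k\ne j$, and let $t\downarrow0$. We get $w_jS_{jj}-\sum_{k\ne j}w_k|S_{kj}|\ge\mu$, which again gives (13) for small $\tau$.

Conversely, $p\varphi(d)$ is a subgradient of $\|\cdot\|^p_{p,w}$ at $d$. Hence (13) implies $p\tau\langle\varphi(d),Sd\rangle\ge(1-\gamma^p)\|d\|_{p,w}^p$, which is (2).

By Lemma 1(i), the map $x\mapsto x-\tau F(x,\xi)$ is a $\gamma$-contraction in each state. Conditional expectation and projection onto an interval do not increase the $L^p$ distance in any coordinate. This proves the assertion on the method.

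(ii) Apply Lemma 2 and Proposition 3 with $\mathcal T=\mathcal S$ and with $V_k$ consisting of the $k$th coordinate vector. The graph on $V$ is the graph in the definition of irreducibility. The two alternatives are ($\mathrm C_{p-1}$) and ($\mathrm C_\infty$).

(iii) Apply (ii) to $\mathcal S-\varepsilon I$. The first alternative gives (2) on $\mathcal S$ with $\mu>0$. The second shows that, for small $\tau$, the matrices $I-\tau S$ contract the norm $\max_k|d_k|/\rho_k$ by the factor $1-\tau\varepsilon$. With $w_k=\rho_k^{-p}$ we get $\gamma\le n^{1/p}(1-\tau\varepsilon)<1$ for large $p$. The reverse implication holds because $-\varepsilon I$ is among the perturbations allowed in $\mathcal D_\varepsilon$. □

*Remark 2* Parts (ii) and (iii) apply when $\mathcal D$ is a single quadruple, so that only the right-hand sides and the information are random. Part (i) connects problem (1) with fixed points of $\ell_p$-contractions, whose complexity is studied in [10,14].

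## 3 Quantitative stability

We now show that the exponent has a quantitative meaning. Keep $\Omega$, the data and the information structure fixed, and let $x_P,x_Q$ be the solutions under two probabilities $P,Q$. We take adapted versions with values in $[l,u]$. As in [15], perturbations are measured by

$$\mathbb D_{TV}(P,Q)=\sup_{|g|\le1}|\mathbb E_Pg-\mathbb E_Qg|.$$

Let $p_*$ be the infimum of the exponents $p\ge1$ for which $\mathcal D$ is strongly $p$-monotone.

**Theorem 3** *Let Assumption 1 and the conditions of Theorem 1 hold.*

*(i) Suppose that $\mathcal D$ is strongly $p$-monotone. For all small $\varepsilon>0$ and every $R>0$ there is $C$ such that*

$$\mathbb E_P\|x_P-x_Q\|\le\big(\mathbb E_P\|x_P-x_Q\|^p\big)^{1/p}\le C\,\mathbb D_{TV}(P,Q)^{1/p}$$

*for all $P,Q$, all information structures, and all data with matrices in $\mathcal D_\varepsilon$ and $\|q_1\|,\|q_2\|\le R$.*

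*(ii) Suppose that $p_*>1$ and $\beta>1/p_*$. For every sufficiently small $\varepsilon>0$, there are finite instances of $\mathcal D_\varepsilon$, with uniformly bounded right-hand sides, and probabilities $P_K,Q_K$ such that $\mathbb D_{TV}(P_K,Q_K)\to0$ and*

$$\frac{\mathbb E_{P_K}\|x_{P_K}-x_{Q_K}\|}{\mathbb D_{TV}(P_K,Q_K)^\beta}\to\infty .$$

*Proof* (i) By Proposition 2 we may use Definition 1 for $\mathcal D_\varepsilon$. Put $d=x_P-x_Q$. Property (b) and the two variational inequalities give

$$\mathbb E_P\langle\varphi(d),F(x_P,\xi)\rangle\le0\le\mathbb E_Q\langle\varphi(d),F(x_Q,\xi)\rangle .$$

Therefore

$$\mu\,\mathbb E_P\|d\|^p\le\mathbb E_P\langle\varphi(d),F(x_P,\xi)-F(x_Q,\xi)\rangle\le(\mathbb E_Q-\mathbb E_P)\langle\varphi(d),F(x_Q,\xi)\rangle .$$

The last integrand is uniformly bounded by (4) and Lemma 1(i). This proves (i).

(ii) By Corollary 1, $p_*>1$ forces $r\ge2$. Choose $\alpha_0\in[0,p_*-1)$ with $\beta(1+\alpha_0)>1$. Take $\mathcal T=\mathcal S_\varepsilon$ and $V$ as in Lemma 5. By that lemma, ($\mathrm C_\alpha$) fails for all $\alpha\in[0,\alpha_0]$.

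Lemmas 3 and 4 give $\theta>1$ and a measure $\nu$ whose transforms are Laurent polynomials in $z=\theta^\alpha$, positive on $(0,z_0]$, where $z_0=\theta^{\alpha_0}$. Divide each by its lowest power and apply Proposition 1(ii) in the variable $z/z_0$. For some $H\ge1$, all the series $(1-z/z_0)^{-H}f^\nu_{vk}$ then have nonnegative coefficients.

We truncate these series by setting

$$\nu_K=\sum_{j=0}^K\binom{j+H-1}{j}z_0^{-j}\,\nu^{(\theta^j)} .$$

Let all levels of $\nu$ lie in $[\theta^{-b},\theta^b]$. At levels up to $\theta^{K-b}$, the coefficients of $\nu_K$ agree with those of the full series, so they are nonnegative. Higher levels come only from the summands with $j>K-2b$.

The mass of the $j$th summand is proportional to $\binom{j+H-1}{j}\theta^{-j(1+\alpha_0)}$, and these numbers are summable. Symmetrize and normalize $\nu_K$, and multiply $d$ by $c\theta^{-K}$ so that $|d_k|\le u_k-l_k$. Call the resulting law $P=P_K$. Call a value $\zeta$ of $d^i$ *bad* if (3) fails there for player $i$. Then

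$$\mathbb E_P\|d\|\ge c\,\theta^{-K},\qquad\delta:=\sum_iP(d^i\text{ is bad})\le CK^H\theta^{-K(1+\alpha_0)}.\tag{14}$$

Define $x,x'$ and $g$ as in Lemma 2, with player $i$ observing the signal $d^i$. Let $\tilde g^i=0$ at bad values and $\tilde g^i=g^i$ elsewhere. Choose data with $F(\,\cdot\,,\xi)=\tilde g^-+S(\,\cdot-x')$ on the box. Under $P$, the decision $x'$ solves (1). The decision $x$ satisfies the conditions of player $i$ except at bad values $\zeta$, where the conditional expectation is $g^i(\zeta)$.

For each bad pair $(i,\zeta)$, add one new state of $P$-probability zero. In this state player $i$ observes $\zeta$, and every other player $j$ observes a new symbol, at which we put $x^j=x'^j=l^j$. Choose the data there so that $F(x,\xi)^i=-g^i(\zeta)$ and the other blocks of $F(x,\xi)$ vanish. By Lemma 1(ii), all right-hand sides are bounded independently of $K$.

Obtain $Q=Q_K$ from $P$ by giving the new state the mass $P(d^i=\zeta)$ and normalizing. Under $Q$, the conditional expectations at $x$ vanish at all bad values and new symbols, and are unchanged elsewhere. Hence $x$ solves (1) under $Q$.

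For small $\varepsilon$ solutions are unique, so $x_Q-x_P=d$ holds $P$-a.s. Also $\mathbb D_{TV}(P,Q)\le2\delta$. The assertion follows from (14) and $\beta(1+\alpha_0)>1$. □

## 4 A multi-player non-cooperative two-stage game

### 4.1 The model

There are $n\ge3$ players. Player $k$ chooses $x_k\in[l_k,u_k]$ knowing $\mathcal F_k$, and then $y_k\ge0$ knowing the state. Given the strategies of the others, the player minimizes the expectation of

$$x_k^2+q_{1k}x_k+\tfrac12y_k^2+y_k\big((x+\Gamma x)_k+q_{2k}\big).$$

The random interaction matrix $\Gamma$ is one of

$$a(\mathbf 1-e_j)e_j^T,\qquad b\,e_j(\mathbf 1-e_j)^T,\qquad j=1,\dots,n,$$

where $a,b\ge0$ and $e_j$ are the coordinate vectors. In each state, one player either influences all the others or is influenced by all of them.

Each cost is convex in the player's own variables. The equilibrium conditions are (1) with $A=2I$, $B=M=I$ and $N=I+\Gamma$.

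**Proposition 4** *Put $s=1/p$ and $h(s)=s^s(1-s)^{1-s}$, with $h(1)=1$. The game is strongly $p$-monotone if and only if*

$$a(n-1)^sh(s)<1\quad\text{and}\quad b(n-1)^{1-s}h(s)<1.\tag{15}$$

*Proof* The Schur complements are $2I-D(I+\Gamma)$, where $D$ is diagonal with entries in $\{0,1\}$. This family is invariant under permutations, and (2) is linear in $w$. By averaging we may take $w=\mathbf 1$.

Since $\Gamma\ge0$, the worst case in (2) has $D=I$ and $d\ge0$. So (2) holds exactly when, for each $\Gamma$, the supremum of $\sum_kd_k^{p-1}(\Gamma d)_k$ over $d>0$ with $\sum_kd_k^p=1$ is less than $1$.

Fix $d_j^p=t$. By Hölder's inequality, the maxima for the two types of $\Gamma$ are

$$a(n-1)^st^s(1-t)^{1-s}\quad\text{and}\quad b(n-1)^{1-s}t^{1-s}(1-t)^s .$$

Taking the supremum over $t\in(0,1)$ gives (15). □

### 4.2 Parameter settings and consequences

Fix $p_0\in(1,\infty)$, put $s_0=1/p_0$, and choose $n$ so that $1/n<s_0<1-1/n$. Let $a_0,b_0$ be the values that give equality in (15) at $s=s_0$. The logarithms of the two expressions in (15) are convex in $s$. Their derivatives at $s_0$ are

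$$\log\frac{(n-1)s_0}{1-s_0}>0\quad\text{and}\quad\log\frac{s_0}{(n-1)(1-s_0)}<0 .$$

Three consequences follow.

*No interval of exponents can be omitted.* Take $a=(1-\eta)a_0$ and $b=(1-\eta)b_0$ with small $\eta>0$. The game is strongly $p_0$-monotone, and by convexity every admissible exponent satisfies $|1/p-1/p_0|\le C\eta$. For $p_0\ne2$, the equilibrium is thus unique under every information structure although strong monotonicity fails for all diagonal weights.

*Every Hölder exponent in $(0,1)$ occurs.* Take $a=a_0$ and $b=0$. Condition (15) fails for $s\ge s_0$ and holds for $s$ slightly below $s_0$. Hence $p_*=p_0$ in Theorem 3.

*Arbitrarily weak coupling can destroy uniqueness.* Place side by side two games of the first kind whose sets of admissible exponents are disjoint. Each game satisfies the conditions of Theorem 1, and every instance of the uncoupled pair has exactly one solution. The pair is not strongly $p$-monotone for any $p$, as one sees by restricting $d$ to either game. By Theorem 1, arbitrarily small random perturbations of $A$ produce a finite instance with two equilibria. In particular, the perturbation cannot be removed from Theorem 1.

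## 5 Concluding remarks

For compact sets of coefficients with P-matrix recourse, we have characterized robust unique solvability of (1) under all distributions, right-hand sides and information structures. With common first stage information, the criterion is that all convex combinations of Schur complements are P-matrices. With private information it becomes a separable monotonicity inequality, which for scalar players is strong monotonicity in a weighted $\ell_p$ norm. The admissible exponents also govern stability in total variation.

The sufficient condition applies to multi-stage problems. The necessity proof for $r\ge2$, however, uses information structures that need not be nested. We have not determined the exact criterion when only nested structures are allowed, nor the size of the smallest information structure that exhibits nonuniqueness.
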